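\documentclass{birkjour}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title[Pseudo-monotone Nikaido-Isoda bifunctions]{Pseudo-monotone Nikaido-Isoda bifunctions and pairwise zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask which noncooperative games have a pseudo-monotone Nikaido-Isoda bifunction, a property
that many algorithms for equilibrium problems require. Suppose that the payoffs are twice
continuously differentiable, and that at some interior Nash equilibrium each payoff has a negative
definite Hessian in the player's own strategy and each best response has a nonzero derivative.
Our main result is that pseudo-monotonicity, and even quasi-monotonicity, then forces the game to be
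pairwise zero-sum on a whole neighborhood of the equilibrium. For analytic payoffs the conclusion
holds on the entire strategy set. Examples show that interiority, definiteness and the condition
on best responses cannot be omitted. We obtain the same characterization for finite games with a
completely mixed equilibrium and no indifferent player.
\end{abstract}

\maketitle


\section{Introduction}

Let $n \geq 2$, let $C_i \subseteq \R^{d_i}$ $(i = 1, \ldots, n)$ be convex sets with nonempty
interior, and let $C := C_1 \times \cdots \times C_n$. In the game under consideration, player $i$
chooses $x_i \in C_i$ and receives the payoff $u_i(x)$. Writing $x[y_i]$ for the profile $x$ with
$y_i$ in place of $x_i$, we define the Nikaido-Isoda bifunction of the game by
\begin{equation}\label{NI}
f(x,y) := \sum_{i=1}^n \big(u_i(x) - u_i(x[y_i])\big).
\end{equation}
The Nash equilibria are exactly the solutions of the equilibrium problem
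\begin{equation*}
\text{Find } x \in C \text{ with } f(x,y) \geq 0 \text{ for every } y \in C. \tag{$EP$}
\end{equation*}
The bifunction (\ref{NI}) goes back to Nikaido and Isoda \cite{NI1955}. Since the work of
Ky Fan \cite{F1972} and of Blum and Oettli \cite{BO1994}, it has been one of the main reasons
for studying $(EP)$ with a general bifunction (see the survey \cite{BCPP2013}).

Many methods for $(EP)$ have been extended from monotone to pseudo-monotone bifunctions
(see e.g. \cite{BCPP2013, QMH2008}). In particular, Muu and Le \cite{ML2018} gave a splitting
algorithm for a pseudo-monotone and paramonotone problem with a fixed point constraint, and
illustrated it with the bifunction (\ref{NI}). This raises the question of which games satisfy
such hypotheses. Monotonicity of (\ref{NI}) is easy to understand. It means that, apart from terms
involving no interaction, the players are engaged in two-person zero-sum games with one another
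(Lemma \ref{LemMonotone} below; see \cite{CCDP2016} for finite games of this kind).
Pseudo-monotonicity only restricts signs, so one might expect it to admit many more games.

The closest earlier results that we know concern first-order conditions and linear problems.
The derivative tests for generalized monotone maps in \cite{CF1996, KSC1993} imply that an affine
quasi-monotone map with a zero in the interior of its domain is monotone (see also \cite{CS1996}).
This covers bimatrix games with a completely mixed equilibrium. Bigi and Passacantando \cite{BP2015}
compared twelve monotonicity conditions for bifunctions, with a detailed study of linear equilibrium
problems, which include games with quadratic payoffs. Hwang and Rey-Bellet \cite{HR2016} gave
integral and derivative tests for a game to be equivalent to a zero-sum one. For general payoffs,
however, a first-order test yields an equality only at special points, and elsewhere it
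yields inequalities.

In this paper we show that, near a nondegenerate interior equilibrium, pseudo-monotonicity admits
no more games than monotonicity does. The results have three main features.

$\bullet$ The zero-sum structure is exact and holds on a full neighborhood of the equilibrium,
for any number of players and for payoffs that are only of class $C^2$.

$\bullet$ It holds on the whole strategy set for analytic payoffs, for a class of smooth
unconstrained games, and for finite games with a completely mixed equilibrium and no indifferent player.

$\bullet$ Quasi-monotonicity suffices. On the other hand, if any one of the three conditions on the
equilibrium is removed, pseudo-monotone bifunctions (\ref{NI}) that are not monotone do exist.

The main tool is the map that moves one player to the other strategy giving that player the same
payoff. Under quasi-monotonicity these maps preserve a measure that records the failure of the
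zero-sum property. Applied in a suitable order they strictly decrease the gap function, so the measure
must vanish. Players who do not interact at the equilibrium are handled by integration over a torus.

Section \ref{SecPre} collects definitions and three lemmas. Section \ref{SecMain} states the
assumptions, shows by examples why they are needed, and proves the main theorem.
Section \ref{SecApp} treats finite games, the hypotheses of \cite{ML2018}, and Cournot models.
Some concluding comments follow.


\section{Preliminaries}\label{SecPre}

The following notions are standard (see e.g. \cite{BCPP2013, BP2015, ML2018}).

\begin{defi}
A bifunction $f$ is called
\begin{itemize}[leftmargin = 0.5 in]
\item[(i)] monotone on $U$ if $f(x,y) + f(y,x) \leq 0$ for all $x, y \in U$;
\item[(ii)] pseudo-monotone on $U$ if $f(x,y) \geq 0 \Rightarrow f(y,x) \leq 0$ for all $x, y \in U$;
\item[(iii)] quasi-monotone on $U$ if $f(x,y) > 0 \Rightarrow f(y,x) \leq 0$ for all $x, y \in U$;
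\item[(iv)] paramonotone on $U$ with respect to $S \subseteq U$ if $x \in S$, $y \in U$ and
$f(x,y) = f(y,x) = 0$ imply $y \in S$.
\end{itemize}
\end{defi}

One has (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Moreover, $f$ is pseudo-monotone whenever
$f(x,y)/\omega(x)$ is monotone for some positive function $\omega$. From now on $f$ is given by
(\ref{NI}), and $x_{-i}$ stands for the strategies of the players other than $i$.

\begin{defi}
The game is pairwise zero-sum on a product set $U \subseteq C$ if on $U$ its payoffs can be written as
\[
u_i(x) = b_i(x_{-i}) + g_i(x_i) + \sum_{j \neq i} k_{ij}(x_i,x_j),
\qquad k_{ij}(x_i,x_j) = -k_{ji}(x_j,x_i).
\]
\end{defi}

For payoffs of class $C^2$ we put $v_i := \nabla_{x_i} u_i$ and $v := (v_1, \ldots, v_n)$.
The Jacobian $Dv$ has blocks $D_j v_i$. For $i \neq j$ let
\[
S_{ij} := D_j v_i + (D_i v_j)^T, \qquad Q_x(h) := \sum_{i<j} \langle h_i, S_{ij}(x) h_j \rangle .
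\]
Thus $S_{ij}$ is the mixed second derivative of $u_i + u_j$ with respect to $x_i$ and $x_j$.
When the strategies are scalar we write $s_{ij}$ and $\partial_j v_i$ for $S_{ij}$ and $D_j v_i$.

We shall often freeze some players and confine the others to segments. The Nikaido-Isoda bifunction
of the resulting game is a restriction of $f$, so it inherits quasi-monotonicity.

The first lemma is elementary, and no novelty is claimed for it. For two players, the equivalence
of (c) and (d) is the derivative test in \cite[Proposition 3]{HR2016}.

\begin{lem}\label{LemMonotone}
On a nonempty product set $U \subseteq C$ the following are equivalent:
\begin{itemize}[leftmargin = 0.5 in]
\item[(a)] $f$ is monotone;
\item[(b)] $f(x,y) + f(y,x) = 0$ for all $x, y$;
\item[(c)] the game is pairwise zero-sum.
\end{itemize}
If $U$ is open and convex and the payoffs are $C^2$, they are also equivalent to
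\begin{itemize}[leftmargin = 0.5 in]
\item[(d)] $S_{ij} = 0$ on $U$ for all $i \neq j$.
\end{itemize}
\end{lem}
\begin{proof}
Under (c) we have $f(x,y) = \sum_i (g_i(x_i) - g_i(y_i)) - \sum_{i \neq j} k_{ij}(y_i,x_j)$.
This gives (b), and hence (a).

Let $x$ and $y$ differ only in the components $i$ and $j$. With $w := u_i + u_j$ and the other
components suppressed,
\begin{equation}\label{rect}
f(x,y) + f(y,x) = w(x_i,x_j) + w(y_i,y_j) - w(y_i,x_j) - w(x_i,y_j).
\end{equation}
Exchanging $x_i$ and $y_i$ reverses the sign of the right-hand side. So (a) implies that all the
expressions (\ref{rect}) vanish. In the $C^2$ case their vanishing is equivalent to (d).

It remains to deduce (c) from this vanishing. Fix $p \in U$ and, for each set $A$ of players, put
\[
u_i^A(x_A) := \sum_{B \subseteq A} (-1)^{|A \setminus B|} u_i(x_B, p_{-B}),
\]
so that $u_i = \sum_A u_i^A$. For distinct $i, j \in A$, the function $u_i^A + u_j^A$ is a signed sum
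of expressions (\ref{rect}), hence zero. If $A$ contains a third player $l$, then
$u_i^A = -u_j^A = u_l^A = -u_i^A$, so $u_i^A = 0$. Therefore (c) holds with
$b_i = \sum_{A \not\ni i} u_i^A$, $g_i = u_i^{\{i\}}$ and $k_{ij} = u_i^{\{i,j\}}$.
\end{proof}

The next lemma adapts the first-order test for quasi-monotone maps \cite{CF1996, KSC1993}
to the bifunction (\ref{NI}).

\begin{lem}\label{LemFirst}
Let the payoffs be $C^2$ and $f$ be quasi-monotone near $x \in \operatorname{int} C$.
If $\langle v(x), h \rangle = 0$ and $Dv(x)^T h \neq 0$, then $Q_x(h) \leq 0$.
\end{lem}
\begin{proof}
For $y$ near $x$ and small $t$, the sum $f(y,y+th) + f(y+th,y)$ equals
\[
t^2 \sum_{i \neq j} \int_0^1 \!\! \int_0^1
\big\langle h_i, D_j v_i(y_i + \lambda t h_i,\, y_{-i} + \mu t h_{-i})\, h_j \big\rangle \, d\lambda \, d\mu .
\]
Suppose that $Q_x(h) > 0$. Then there are a ball $V$ about $x$ and $t_0 > 0$ such that this sum is
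positive for $y \in V$ and $0 < t < t_0$. On the other hand,
\[
f(y+th,y) - f(y,y+th) = 2t \langle v(y), h \rangle + o(t).
\]
The function $\langle v(\cdot), h \rangle$ vanishes at $x$ with nonzero gradient, so it takes both
signs in $V$. For small $t > 0$ the last difference therefore also takes both signs in $V$, and
vanishes at some $y \in V$. At this point $f(y,y+th) = f(y+th,y) > 0$, which contradicts quasi-monotonicity.
\end{proof}

\begin{lem}\label{LemRank}
Suppose that $v_i(x) \neq 0$ for all $i$ and that $Q_x(h) \leq 0$ whenever $\langle v(x), h \rangle = 0$.
Then there are numbers $\delta_{ij} = \delta_{ji} \geq 0$ such that
\[
S_{ij}(x) = \delta_{ij}\, v_i(x) v_j(x)^T .
\]
If $\delta_{ij} = 0$, then $\delta_{il} = \delta_{jl}$ for every $l \neq i, j$.
\end{lem}
\begin{proof}
Let $h_i \perp v_i(x)$, let $h_j$ be arbitrary, and choose $e_i$ with
$\langle v_i(x), e_i \rangle = -\langle v_j(x), h_j \rangle$. The hypothesis gives
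$\langle t h_i + e_i, S_{ij}(x) h_j \rangle \leq 0$ for all $t \in \R$, whence
$\langle h_i, S_{ij}(x) h_j \rangle = 0$. The same holds with $i$ and $j$ exchanged, so $S_{ij}(x)$ is
a multiple $\delta_{ij}$ of $v_i(x) v_j(x)^T$. The hypothesis now reads
\[
\sum_{i<j} \delta_{ij} \xi_i \xi_j \leq 0 \quad \text{whenever} \quad \sum_i \xi_i = 0 .
\]
Taking $(\xi_i,\xi_j) = (1,-1)$ and the other entries zero gives $\delta_{ij} \geq 0$.
If $\delta_{ij} = 0$, the choice $(\xi_i,\xi_j,\xi_l) = (t,-t-1,1)$ gives
$t \delta_{il} - (t+1) \delta_{jl} \leq 0$ for all $t$, so $\delta_{il} = \delta_{jl}$.
\end{proof}

The inequality for the $\delta_{ij}$ in this proof is Schoenberg's condition \cite{S1935} for a
matrix of squared Euclidean distances.


\section{Problem formulation, main results and their proofs}\label{SecMain}

\subsection{The problem and some borderline cases}\label{SecCases}

We work with the following assumptions on a Nash equilibrium $x^*$, near which the payoffs
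are of class $C^2$.
\begin{itemize}[leftmargin = 0.5 in]
\item[(A1)] The point $x^*$ lies in the interior of $C$.
\item[(A2)] For each $i$, the matrix $D_i v_i(x^*)$ is negative definite.
\item[(A3)] For each $i$, there is $j \neq i$ with $D_j v_i(x^*) \neq 0$.
\end{itemize}
Under (A1) and (A2) each player has a differentiable local best response, and (A3) says that its
derivative at $x^*$ is not zero. The problem is to decide whether $f$ can be pseudo-monotone without
being monotone. The following examples show that it can, as soon as one assumption is dropped or
one moves away from $x^*$.\\

{\it 1. A boundary equilibrium.} Let $u_1 = u_2 = \sqrt{x_1 x_2}$ on $[1,2]^2$. The equilibrium $(2,2)$
satisfies (A2) and (A3). With $r_i := \sqrt{y_i/x_i}$ we have $f(x,y) = \sqrt{x_1x_2}\,(2 - r_1 - r_2)$.
Since $r_1 + r_2 \leq 2$ implies $1/r_1 + 1/r_2 \geq 2$, the bifunction is pseudo-monotone.
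However, $s_{12} > 0$ everywhere.\\

{\it 2. Degenerate concavity.} On $[-\frac12, \frac12]^2$ let
\[
u_1 = x_1x_2 - \tfrac12 x_1^2x_2^2, \qquad u_2 = -x_1x_2 - \tfrac12 x_1^2x_2^2 .
\]
Each payoff is concave in the player's own variable, and the equilibrium $0$ satisfies (A1) and (A3).
With $A := y_1x_2 - x_1y_2$, $X := x_1x_2$ and $Y := y_1y_2$, one computes
\[
f(x,y) + f(y,x) = A^2 - (X-Y)^2, \quad f(y,x) - f(x,y) = 2A + X^2 - Y^2 .
\]
If the sum is positive, then $|X - Y| < |A| \leq \frac12$. As $|X+Y| \leq \frac12$, the difference then has
absolute value at least $\frac32 |A| > A^2$, so $f(x,y)$ and $f(y,x)$ have strictly opposite signs.
Hence $f$ is pseudo-monotone, although $s_{12} = -4x_1x_2$.\\

{\it 3. A player who does not react.} Take a pairwise zero-sum game of the players $1, \ldots, n-1$
with payoffs $q_i$. Add a player with payoff $u_n = q(x_n)$, and put $u_i := e^{q(x_n)} q_i$ for $i < n$.
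By Lemma \ref{LemMonotone},
\[
\frac{f(x,y)}{e^{q(x_n)}} + \frac{f(y,x)}{e^{q(y_n)}}
= \big(e^{-q(x_n)} - e^{-q(y_n)}\big)\big(q(x_n) - q(y_n)\big) \leq 0,
\]
so $f$ is pseudo-monotone. Choose $q_i$ and $q$ to be quadratic forms, negative definite in the
player's own variable. Then the equilibrium $0$ satisfies (A1) and (A2), while
$S_{1n} = e^q\, \nabla_{x_1} q_1 (\nabla q)^T$ does not vanish identically on any nonempty open set.\\

{\it 4. Smooth payoffs far from the equilibrium.} On $\R^2$ let
\[
u_1 = -\omega(x_2) x_1^2 + k(x), \qquad u_2 = -x_2^2 - k(x).
\]
Here $\omega: \R \to [\frac12, 1]$ is smooth, even, nonconstant, nonincreasing on $[0,\infty)$, and equal to
$1$ on $[-2,2]$. The smooth function $k$ is supported in $[-1,1]^2$, has $C^2$ norm less than $1$, and is a
nonzero multiple of $x_1x_2$ near $0$. Then (A1)--(A3) hold at $0$, and
\begin{align*}
\frac{f(x,y)}{\omega(x_2)} + \frac{f(y,x)}{\omega(y_2)}
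= {} & \Big(\frac{1}{\omega(x_2)} - \frac{1}{\omega(y_2)}\Big)\\
& \times \big(y_2^2 - x_2^2 + k(x_1,y_2) - k(y_1,x_2)\big).
\end{align*}
If $\omega(x_2) < \omega(y_2)$, then $|x_2| > \max\{2, |y_2|\}$, and the second factor is negative.
By symmetry the product is never positive, so $f$ is pseudo-monotone. It is not monotone on $\R^2$,
because $s_{12} = -2x_1\omega'(x_2)$.


\subsection{The main theorems and their proofs}

We need three propositions on games with scalar strategies. The first two concern a two-player game with
$C^2$ payoffs on an open rectangle $B = B_1 \times B_2 \subseteq \R^2$, possibly unbounded.
We write $s := s_{12}$.

Suppose that $\partial_1 v_1 < 0$ on $B$. Given $x \in B$, there is at most one $\eta \in B_1$ with
$\eta \neq x_1$ and $u_1(\eta,x_2) = u_1(x)$. When it exists, we call $\sigma_1 x := (\eta, x_2)$ the
{\it reflection} of $x$ for player $1$. By strict concavity, $v_1(x)$ is then nonzero and has the sign of
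$\eta - x_1$, and $v_1(\sigma_1 x)$ has the opposite sign. By the implicit function theorem, $\sigma_1$ is a
$C^1$ involution of an open subset of $B$, with
\begin{equation}\label{jac}
\det D\sigma_1(x) = \frac{\partial \eta}{\partial x_1} = \frac{v_1(x)}{v_1(\sigma_1 x)} < 0 .
\end{equation}
The reflection $\sigma_2$ is defined in the same way when $\partial_2 v_2 < 0$.

If $\partial_i v_i \leq -\frac12$, moving $x_i$ by $t$ changes $u_i$ by at most $v_i(x) t - t^2/4$.
In this case, if $v_i(x) \neq 0$ and $x_i + 4v_i(x) \in B_i$, then
\begin{equation}\label{exist}
\sigma_i x \ \text{exists and} \ \|\sigma_i x - x\| \leq 4 |v_i(x)| .
\end{equation}

\begin{prop}\label{PropReflect}
Let $f$ be quasi-monotone and $\partial_1 v_1 < 0$ on $B$. Whenever $\sigma_1 x$ exists,
\begin{equation}\label{inv}
\frac{s(\sigma_1 x)}{v_1(\sigma_1 x)} = \frac{s(x)}{v_1(x)} .
\end{equation}
In particular, $\sigma_1$ reverses the sign of $s$ and preserves the measure $|s(x)|\,dx$.
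\end{prop}
\begin{proof}
Let $\sigma_1 x = (\eta, x_2)$ and consider $y = (t, x_2 + \tau)$. For $\tau = 0$ we have
\[
f(y,x) - f(x,y) = 2\big(u_1(t,x_2) - u_1(x)\big),
\]
which changes sign at $t = \eta$. Hence for small $|\tau|$ there is $t = t(\tau)$ with $f(x,y) = f(y,x)$,
and $t(\tau) \to \eta$ as $\tau \to 0$. By quasi-monotonicity the common value is not positive, so
(\ref{rect}) gives
\[
\int_{x_2}^{x_2 + \tau} \!\! \int_{x_1}^{t(\tau)} s(\xi_1,\xi_2) \, d\xi_1 \, d\xi_2 \leq 0 .
\]
Dividing by $\tau$ and letting $\tau \to 0$ from each side, we obtain
$\int_{x_1}^{\eta} s(\xi_1,x_2) \, d\xi_1 = 0$. This holds on the open domain of $\sigma_1$.
Differentiating in $x_1$ and using (\ref{jac}) yields
\[
s(\sigma_1 x) \det D\sigma_1(x) = s(x),
\]
from which all the assertions follow.
\end{proof}

The gap function of the game on $B$ is
\[
R := R_1 + R_2, \qquad R_i(x) := \sup_{y_i \in B_i} u_i(x[y_i]) - u_i(x).
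\]

\begin{prop}\label{PropTwo}
Let $f$ be quasi-monotone on $B$, let $R$ be finite and continuous, and suppose that on $B$
\begin{equation}\label{signs}
\partial_1 v_1 < 0, \qquad \partial_2 v_2 < 0, \qquad \partial_1 v_2 < 0 < \partial_2 v_1 .
\end{equation}
\begin{itemize}[leftmargin = 0.5 in]
\item[(i)] If $\sigma_1 x$ exists and $v_1(x) v_2(x) \leq 0$, then $R(\sigma_1 x) > R(x)$.
If $\sigma_2 x$ exists and $v_1(x) v_2(x) \geq 0$, then $R(\sigma_2 x) > R(x)$.
\item[(ii)] Suppose that $N := \{x \in B \mid R(x) < \rho\}$ has compact closure in $B$, and that
$\sigma_i x$ exists whenever $x \in N$ and $v_i(x) \neq 0$. Then $s = 0$ on $N$.
\end{itemize}
\end{prop}
\begin{proof}
(i) The reflection $\sigma_1$ does not change $R_1$. By concavity,
\[
R_2(x) =
\begin{cases}
\int_{x_2}^{\sup B_2} \max\{v_2(x_1,t), 0\} \, dt & \text{if } v_2(x) \geq 0,\\[1mm]
\int_{\inf B_2}^{x_2} \max\{-v_2(x_1,t), 0\} \, dt & \text{if } v_2(x) \leq 0 .
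\end{cases}
\]
If $v_1(x) < 0 \leq v_2(x)$, then $\sigma_1$ decreases $x_1$, and so strictly increases $v_2(x_1,t)$ for
every $t$. The first formula applies at both points, and its integrand increases, strictly so near $t = x_2$.
If $v_1(x) > 0 \geq v_2(x)$, then $\sigma_1$ strictly decreases $v_2(x_1,t)$, and the second formula applies
in the same way. Thus $R_2(\sigma_1 x) > R_2(x)$. For $\sigma_2$ the argument is identical, except that
$\partial_2 v_1 > 0$ makes $v_1$ move in the direction of the sign of $v_2(x)$.

(ii) By (\ref{signs}), $\det Dv > 0$. Lemma \ref{LemFirst} with $h = (v_2(x), -v_1(x))$ shows that
$s v_1 v_2 \geq 0$ where $v \neq 0$, and hence on all of $B$. Since $v$ is an open map, $v_1v_2$ takes both
signs near each of its zeros, so $s$ vanishes at these zeros. Therefore
\begin{equation}\label{strict}
s(x) \neq 0 \implies s(x) v_1(x) v_2(x) > 0 .
\end{equation}
Consider the open sets $N^{\pm} := \{x \in N \mid \pm s(x) > 0\}$. Let $x \in N^+$. By (\ref{strict}), the point
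$y := \sigma_1 x$ exists. Proposition \ref{PropReflect} gives $s(y) < 0$, so $v_1(y)v_2(y) < 0$.
Part (i), applied at $y$, gives $R(x) > R(y)$. Thus $\sigma_1$ maps $N^+$ into $N^-$ and strictly
decreases $R$ there. In the same way, $\sigma_2$ maps $N^-$ into $N^+$ and strictly decreases $R$ there.

The integrals $m^{\pm} := \int_{N^{\pm}} (\rho - R) |s| \, dx$ are finite. As $\sigma_1$ preserves $|s|\,dx$,
\[
m^- \geq \int_{\sigma_1(N^+)} (\rho - R) |s| \, dx = \int_{N^+} (\rho - R \circ \sigma_1) |s| \, dx \geq m^+ ,
\]
and the last inequality is strict if $N^+ \neq \emptyset$. Using $\sigma_2$ we get $m^+ \geq m^-$, strictly if
$N^- \neq \emptyset$. Hence both sets are empty.
\end{proof}

The third proposition deals with two pairs of players that do not interact at the equilibrium. Put
\[
J := \begin{pmatrix} 0 & 1 \\ -1 & 0 \end{pmatrix}, \qquad
M := \begin{pmatrix} -\alpha I + aJ & 0 \\ 0 & -\alpha I + bJ \end{pmatrix},
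\]
where $a, b > 0$ and $\alpha \in \{0,1\}$.

\begin{prop}\label{PropFour}
Consider a game of four players with scalar strategies, depending on a finite-dimensional parameter $z$,
whose payoffs are $C^2$ in $(x,z)$ near $(0,0)$. Suppose that its Nikaido-Isoda bifunction is quasi-monotone
for each $z$, that $s_{12}$ and $s_{34}$ vanish identically, and that $v(0,0) = 0$ and $D_x v(0,0) = M$.
\begin{itemize}[leftmargin = 0.5 in]
\item[(i)] For every small $z$, the function $s_{13}(\cdot,z)$ vanishes on a nonempty open set.
\item[(ii)] If $\alpha = 1$, then $s_{13}$ vanishes on a neighborhood of $(0,0)$.
\end{itemize}
\end{prop}
\begin{proof}
Let $\kappa := 1/(5 + 8\max\{a,b\})$ and choose $\varepsilon \in (0,\frac12)$ with
$2\varepsilon < \kappa \min\{a,b\}$. Since $M$ is invertible, for small $z$ the map $v(\cdot,z)$ has a zero
$p(z)$, with $p(z) \to 0$ as $z \to 0$. There is $r > 0$, independent of small $z$, such that $D_x v$ is
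invertible and $\|D_x v - M\| \leq \varepsilon$ on the ball of radius $r$ about $p(z)$.
We fix $z$, omit it from the notation, and move $p(z)$ to the origin. Then
\begin{equation}\label{lin}
\|v(x) - Mx\| \leq \varepsilon \|x\| \quad \text{for } \|x\| < r .
\end{equation}
As $v$ is an open map, all four $v_i$ are nonzero on a dense subset of this ball. On that subset,
Lemmas \ref{LemFirst} and \ref{LemRank} together with $s_{12} = s_{34} = 0$ give a single function
$\delta \geq 0$ such that
\begin{equation}\label{common}
s_{ij} = \delta\, v_i v_j \qquad (i = 1,2, \ j = 3,4).
\end{equation}

(i) Write $x = (x',x'')$ and $v = (v',v'')$ in $\R^2 \times \R^2$, and let
\[
K := \{x \mid \|x\| < r, \ \kappa \|x''\| < \|x'\|, \ \kappa \|x'\| < \|x''\|\}.
\]
On $K$ we have $\|x\| \leq 2\|x'\|/\kappa$, so (\ref{lin}) gives
\[
\langle v', Jx' \rangle \geq a \|x'\|^2 - \varepsilon \|x\| \|x'\| > 0 .
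\]
Likewise $\langle v'', Jx'' \rangle > 0$ on $K$. Define the continuous function
\[
W(x) := \sum_{i=1}^2 \sum_{j=1}^2 s_{i,j+2}(x) (Jx')_i (Jx'')_j .
\]
By (\ref{common}), $W = \delta \langle v', Jx' \rangle \langle v'', Jx'' \rangle$ on a dense set, so $W \geq 0$ on $K$.
The set $K$ is a union of tori $(\theta,\varphi) \mapsto (e^{\theta J} x', e^{\varphi J} x'')$.
Along each of them the chain rule gives
\[
W = \frac{\partial}{\partial \varphi} \langle v', Jx' \rangle + \frac{\partial}{\partial \theta} \langle v'', Jx'' \rangle .
\]
So the integral of $W$ over each torus is zero, and $W = 0$ on $K$. It follows that $\delta = 0$ on a dense
subset of $K$, and by continuity
\begin{equation}\label{cone}
s_{ij} = 0 \ \text{on } K \qquad (i = 1,2, \ j = 3,4).
\end{equation}

(ii) Let $\alpha = 1$. Because $r$ does not depend on $z$ and $p(z) \to 0$, it suffices to prove that $s_{13} = 0$
for $\|x\| < r/4$. Freeze $x''$ with $0 < \ell := \|x''\| < r/4$, and consider the game of players $1$ and $2$
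on $B = (-r/2, r/2)^2$. It satisfies (\ref{signs}) and $\partial_i v_i \leq -\frac12$.
Its gap function $R$ is continuous and vanishes exactly where $v' = 0$.

By (\ref{common}) and continuity, $s_{13} v_2 = s_{23} v_1$. Hence the function
\[
\phi := \frac{s_{13} v_1 + s_{23} v_2}{\|v'\|^2},
\]
which is continuous on $\{x' \in B \mid v' \neq 0\}$, satisfies $s_{i3} = \phi\, v_i$ for $i = 1, 2$.
Proposition \ref{PropReflect}, applied to the pairs of players $(1,3)$ and $(2,3)$, shows that $\phi$ is invariant
under both $\sigma_1$ and $\sigma_2$. By (\ref{cone}), $\phi = 0$ for $\kappa \ell < \|x'\| \leq \ell$.

Let $\Delta$ be the disk $\|x'\| \leq \kappa \ell$. On $\Delta$, (\ref{lin}) gives
\[
\|v'\| \leq (1+a) \kappa \ell + 2 \varepsilon \ell \leq (1 + 2a) \kappa \ell .
\]
So by (\ref{exist}), if $x' \in \Delta$ and $v_i \neq 0$ at $x'$, then $\sigma_i x'$ exists and
\begin{equation}\label{nojump}
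\|\sigma_i x'\| \leq (5 + 8a) \kappa \ell \leq \ell .
\end{equation}
Suppose that $\phi(q) = c \neq 0$ for some $q \in \Delta$. Since $R(q) > 0$, the set
\[
E := \{x' \in \Delta \mid R(x') \geq R(q), \ \phi(x') = c\}
\]
is nonempty and compact. Let $x'$ maximize $R$ on $E$. As $v' \neq 0$ there, either $v_1 \neq 0$ and
$v_1v_2 \leq 0$, or $v_2 \neq 0$ and $v_1v_2 \geq 0$. By Proposition \ref{PropTwo}(i), one of the reflections
sends $x'$ to a point $y'$ with $R(y') > R(x')$. Since $\phi(y') = c \neq 0$, the bound (\ref{nojump}) forces
$y' \in \Delta$. Then $y' \in E$, which contradicts the choice of $x'$.

Thus, within the ball $\|x\| < r/4$, we have $s_{13} = 0$ wherever $x'' \neq 0$, $\|x'\| \leq \kappa \|x''\|$ and
$v' \neq 0$. The same holds with the two pairs of players exchanged. Together with $K$, these points form a dense
subset of the ball, and continuity completes the proof.
\end{proof}

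We can now prove the main result.

\begin{thm}\label{ThmMain}
Let the payoffs be $C^2$ near a Nash equilibrium $x^*$ satisfying \emph{(A1)}, \emph{(A2)} and \emph{(A3)}.
If $f$ is quasi-monotone on a neighborhood of $x^*$, then the game is pairwise zero-sum on a neighborhood of $x^*$.

If, in addition, the payoffs are continuous on $C$ and real analytic on $\operatorname{int} C$, then each of
quasi-monotonicity, pseudo-monotonicity and monotonicity of $f$ on $C$ is equivalent to the game being
pairwise zero-sum on $C$.
\end{thm}
\begin{proof}
We may take $x^* = 0$, so that $v(0) = 0$. By Lemma \ref{LemMonotone}, for the first assertion we have to show that
all the $S_{ij}$ vanish near $0$.

{\it Step 1: the equilibrium itself.} Since $Dv(0) \neq 0$, Lemma \ref{LemFirst} gives $Q_0(h) \leq 0$ for a
dense set of $h$, and hence for all $h$. Taking $h$ with only two nonzero blocks and changing the sign of one
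of them, we get $S_{ij}(0) = 0$ for all $i \neq j$. By (A2), the symmetric part of $Dv(0)$ is then negative definite.
So near $0$ the matrix $Dv$ is invertible and $v$ is an open map. In particular, for every $e_i \neq 0$, the function
$\langle v_i, e_i \rangle$ is nonzero on an open dense subset of a neighborhood of $0$.
Lemmas \ref{LemFirst} and \ref{LemRank} and continuity now give two rules.
\begin{itemize}[leftmargin = 0.5 in]
\item[(R1)] If $\langle e_i, S_{ij} e_j \rangle = 0$ near $0$ for some nonzero $e_i, e_j$, then $S_{ij} = 0$ near $0$.
\item[(R2)] If $i, j, l$ are distinct and $S_{ij}$, $S_{jl}$ vanish near $0$, then so does $S_{il}$.
\end{itemize}
Call two distinct players $i$ and $j$ adjacent if $D_j v_i(0) \neq 0$. This relation is symmetric because
$S_{ij}(0) = 0$, and by (A3) the resulting graph has no isolated vertex.

{\it Step 2: adjacent players.} Let $1$ and $2$ be adjacent. Choose $e_i \in \R^{d_i}$ with
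\begin{equation}\label{dirs}
\langle e_i, D_i v_i(0) e_i \rangle = -1 \quad (i = 1,2), \qquad a := \langle e_1, D_2 v_1(0) e_2 \rangle > 0 .
\end{equation}
We regard $e_i$ as a profile whose other blocks are zero. For a small profile $z$, consider the two-player game
with strategies $t = (t_1,t_2)$ and payoffs $u_i(z + t_1e_1 + t_2e_2)$. Let $w(t,z)$ be its vector of marginal payoffs.
Then $w(0,0) = 0$ and $D_t w(0,0) = -I + aJ$. Take $B = (-r,r)^2$ so small that, on $\overline{B}$ and for small $z$,
the game is quasi-monotone, $w$ satisfies (\ref{signs}) and $\partial_i w_i \leq -\frac12$, and the symmetric part of
$D_t w$ is negative definite.

The gap function $R(t,z)$ is continuous for $t \in \overline{B}$ and small $z$, and $R(0,0) = 0$.
If $R(t,0) = 0$, then $t$ is a Nash equilibrium on $\overline{B}$, so $\langle w(t,0), t \rangle \geq 0$.
By negative definiteness this forces $t = 0$. Choose $r' > 0$ such that $r' + 4|w_i(t,z)| < r$ for $i = 1,2$,
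$t \in [-r',r']^2$ and small $z$. By compactness there is $\rho > 0$ such that, for small $z$, the inequality
$R(t,z) < \rho$ implies $t \in (-r',r')^2$. In view of (\ref{exist}), Proposition \ref{PropTwo}(ii) applies.
Since $R(0,z) < \rho$ for small $z$, it gives $\langle e_1, S_{12}(z) e_2 \rangle = 0$.

By (R1), $S_{12} = 0$ near $0$. By (R2), $S_{ij} = 0$ near $0$ whenever $i$ and $j$ lie in the same connected
component of the graph.

{\it Step 3: different components.} Let $1$ and $3$ lie in different components, and let $2$ and $4$ be adjacent
to $1$ and $3$, respectively. Choose $e_1, e_2$ as in (\ref{dirs}), and $e_3, e_4$ in the same way.
By Step 2, the four-player game with payoffs $u_i(z + \sum_{l=1}^4 t_l e_l)$ satisfies the hypotheses of
Proposition \ref{PropFour} with $\alpha = 1$. Hence $\langle e_1, S_{13}(z) e_3 \rangle = 0$ for small $z$, and
$S_{13} = 0$ near $0$ by (R1). This proves the first assertion.

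Finally, let the payoffs be as in the second assertion, with $f$ quasi-monotone on $C$. The analytic functions $S_{ij}$
vanish near $0$, hence on $\operatorname{int} C$. By Lemma \ref{LemMonotone}, $f(x,y) + f(y,x) = 0$ on
$\operatorname{int} C$, and by continuity on $C$. The same lemma now gives all the stated equivalences.
\end{proof}

\begin{rem}
The first three examples of Section \ref{SecCases} are analytic. They show that none of (A1), (A2), (A3) can be
omitted from either assertion. The fourth shows that analyticity cannot be replaced by $C^\infty$ smoothness
in the second assertion.
\end{rem}

In the fourth example the cross derivatives $\partial_j v_i$ have zeros. When enough of them have none,
a global conclusion holds without analyticity.

\begin{thm}\label{ThmGlobal}
Let $C_i = \R$ for all $i$, let the payoffs be $C^2$ with $\partial_i v_i \leq -m < 0$, and let the game have a
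Nash equilibrium. Join $i$ and $j$ by an edge if $\partial_j v_i$ and $\partial_i v_j$ have no zeros, and suppose
that this graph is connected. Then $f$ is quasi-monotone on $\R^n$ if and only if the game is pairwise zero-sum on $\R^n$.
\end{thm}
\begin{proof}
Sufficiency is contained in Lemma \ref{LemMonotone}. Let $f$ be quasi-monotone and let $\{1,2\}$ be an edge.
By Step 1 above, $s_{12} = 0$ at the equilibrium. So, after exchanging the two players if necessary,
(\ref{signs}) holds everywhere. Freeze the other players arbitrarily and take $B = \R^2$. By strong concavity,
$\sigma_i x$ exists whenever $v_i(x) \neq 0$. The best responses $\beta_1(x_2)$ and $\beta_2(x_1)$ are $C^1$,
the first increasing and the second decreasing. Hence $R$ is continuous, and
\[
R(x) \geq \frac{m}{2} \big( |x_1 - \beta_1(x_2)|^2 + |x_2 - \beta_2(x_1)|^2 \big).
\]
On $\{R < \rho\}$ both differences are bounded by some $L$. If $x_2 \geq 0$ at a point of this set, then
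$x_1 \geq \beta_1(0) - L$, so $x_2 \leq \beta_2(\beta_1(0) - L) + L$. If $x_2 \leq 0$, then similarly
$x_2 \geq \beta_2(\beta_1(0) + L) - L$. Thus $x_2$ is bounded, and so is $x_1$.
Proposition \ref{PropTwo}(ii) applies for every $\rho$, and gives $s_{12} \equiv 0$.

In the full game, $Dv(x)$ has rank at least $2$ by (\ref{signs}). So $Dv(x)^T h \neq 0$ for a dense set of $h$ in
$v(x)^{\perp}$, and Lemma \ref{LemFirst} gives $Q_x \leq 0$ on $v(x)^{\perp}$. Since $\partial_i v_i < 0$,
all the $v_i$ are nonzero on a dense set. There Lemma \ref{LemRank} carries the identity $s_{ij} = 0$ along paths of
the graph. Hence all the $s_{ij}$ vanish, and Lemma \ref{LemMonotone} applies.
\end{proof}


\section{Applications}\label{SecApp}

We first consider the mixed extension of a finite game. Here $C_i$ is a simplex, viewed in its affine hull, and each
payoff is affine in each $x_j$. Thus $v_i$ does not depend on $x_i$, and $f(x,y) = \langle -v(x), y - x \rangle$.
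The monotonicity properties of $f$ are therefore those of the map $-v$. Assumption (A2) fails and there are no
reflections, but Proposition \ref{PropFour}(i) is still available. Call player $i$ {\it indifferent} if $u_i$ does not
depend on $x_i$, that is, if $v_i \equiv 0$.

\begin{thm}\label{ThmFinite}
Suppose that a finite game has a completely mixed Nash equilibrium and no indifferent player.
Then $f$ is quasi-monotone on $C$ if and only if the game is pairwise zero-sum on $C$.
\end{thm}
\begin{proof}
Move the equilibrium to $0$, so that $v(0) = 0$. By Lemma \ref{LemMonotone} it suffices to show that
quasi-monotonicity near $0$ makes all the polynomials $S_{ij}$ vanish identically.

Suppose first that the strategies are scalar, and work on a small cube $[-r,r]^n$. Since
$Q_x(h) = \langle Dv(x)^T h, h \rangle$, Lemma \ref{LemFirst} gives $Q_x \leq 0$ on $v(x)^{\perp}$.
So Lemma \ref{LemRank} applies on the dense set where no $v_i$ vanishes. Consequently $s_{ij} v_i v_j \geq 0$ on the cube,
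and ``$i = j$ or $s_{ij} \equiv 0$'' is an equivalence relation. Assume that it has more than one class.

Let $i$ and $j$ lie in different classes, and fix the other variables. Then $s_{ij}$ is a constant, $v_j$ is an
affine function of $x_i$, and $v_i$ is an affine function of $x_j$. For a dense set of values of the other variables,
$s_{ij} \neq 0$ and $v_j \not\equiv 0$, so $v_i$ does not change sign for $x_j \in [-r,r]$. By continuity,
\begin{equation}\label{slope}
r\, |\partial_j v_i(x)| \leq |v_i(x)| \quad \text{for all $x$ in the cube with } x_j = 0 .
\end{equation}
In particular, $\partial_j v_i(0) = 0$.

Let $A$ be the class of $i$. If $v_i(x_A,0)$ vanished identically, then applying (\ref{slope}) successively to each
$j \notin A$ would give $v_i \equiv 0$. So $v_i(x_A,0) \not\equiv 0$. For distinct $i, j, l \in A$, the third derivatives satisfy
\[
\partial_{ijl} u_i = -\partial_{ijl} u_j = \partial_{ijl} u_l = -\partial_{ijl} u_i ,
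\]
so $\partial_j \partial_l v_i = 0$. Hence $v_i(x_A,0)$ is a nonzero linear function. Every class therefore contains two
players $i, l$ with $\partial_l v_i(0) = -\partial_i v_l(0) > 0$.

Take such pairs $(1,2)$ and $(3,4)$ from two different classes, and let $z$ consist of the remaining variables.
Proposition \ref{PropFour}(i) applies with $\alpha = 0$. For each small $z$, the polynomial $s_{13}(\cdot,z)$ vanishes
on a nonempty open set. Hence $s_{13} \equiv 0$, a contradiction. This settles the scalar case.

In general, the profiles $e$ with $\langle v_i(e), e_i \rangle \neq 0$ for all $i$ are dense, since each of these
polynomials in $e$ is nonzero. For such $e$, the scalar game with payoffs $u_i(t_1e_1, \ldots, t_ne_n)$ has no indifferent
player, so its polynomials $s_{ij}$ vanish. Evaluating them at $t = (1,\ldots,1)$ gives
$\langle e_i, S_{ij}(e) e_j \rangle = 0$. By density this holds for all $e$. As $S_{ij}(e)$ depends on neither
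$e_i$ nor $e_j$, we conclude that $S_{ij} \equiv 0$.
\end{proof}

Indifferent players have to be excluded. On $[-1,1]^3$, the payoffs $u_1 = -u_2 = (2 + x_3) x_1 x_2$ and $u_3 = 0$ give
$f(x,y) = (2 + x_3)(x_1y_2 - y_1x_2)$, which is pseudo-monotone but not monotone.

Next we return to the monotonicity hypotheses of \cite{ML2018}, namely pseudo-monotonicity and paramonotonicity with
respect to the solution set of $(EP)$. If each $u_i$ is strictly concave in $x_i$, paramonotonicity is automatic.
Indeed, if $x$ is an equilibrium and $f(x,y) = 0$, then every $y_i$ is a best response to $x$, so $y = x$.
For such games, in the setting of the second part of Theorem \ref{ThmMain} or of Theorem \ref{ThmGlobal}, the two
hypotheses therefore hold exactly when the game is pairwise zero-sum. If the terms of (\ref{NI}) carry positive
weights $r_i$, the same statement applies to the payoffs $r_i u_i$.

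Finally, consider a Cournot model with $n \geq 3$ firms and $C^2$ profits
\[
u_i(x) = x_i P_i(x_1 + \cdots + x_n) - c_i(x_i), \qquad x_i > 0,
\]
where $P_i' < 0$, $P_i'' \leq 0$ and $c_i'' \geq 0$. Here Lemma \ref{LemFirst} alone shows that $f$ is not quasi-monotone
on any nonempty open set. Indeed, $\partial_i v_i < \partial_j v_i < 0$ for $j \neq i$. So every nonempty open set contains
a point where no $v_i$ vanishes, and at that point $v_i v_j > 0$ for some $i \neq j$. The Jacobian of the game of these two
firms is invertible, and Lemma \ref{LemFirst} with $h = (v_j, -v_i)$ would give $s_{ij} v_i v_j \geq 0$, whereas $s_{ij} < 0$.
This includes the linear model whose bifunction is described as monotone in Section 4 of the preprint \cite{MDL2018}.
It does not follow that the algorithms fail on these models. Also, a different bifunction with the same solutions may be
monotone, as $\langle -v(x), y - x \rangle$ is when the firms face a common affine price.


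\section{Conclusion}

We have determined when the Nikaido-Isoda bifunction is pseudo-monotone near an interior equilibrium at which all
players have negative definite own Hessians and react to one another. This happens only for games that are pairwise
zero-sum near the equilibrium, where the bifunction is in fact skew-symmetric. Global versions hold for analytic games,
for a class of smooth unconstrained games, and for finite games. In these classes, extending an algorithm from monotone to
pseudo-monotone or quasi-monotone problems brings no new game within its hypotheses, as long as the game is
represented by (\ref{NI}). Other pseudo-monotone examples exist when one of (A1)--(A3) fails, and we have not classified them.


\end{document}
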